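\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\half}{\mathrm{half}}
\newcommand{\Select}{\textsc{Select}}

\title{\textsc{DoubleSpend}: Private Mean and Covariance Estimation\\ without Splitting the Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Private estimators such as \textsc{CoinPress} first locate a Gaussian within weak a priori bounds and then estimate it, dividing the privacy budget $\rho$ between the two stages. We ask how the budget should be divided, and show that it need not be divided at all. Let $H$ be the metric entropy of the a priori set. Up to lower-order terms, locating the distribution from $n$ samples is impossible when $\rho n^2<H$, and takes nothing from the budget for estimation when $\rho n^2>H$. The sample complexity is therefore the maximum of the costs of the two stages, with leading constant one. This holds for concentrated and for Gaussian differential privacy, and for means it is attained in nearly linear time. The reason is that the two stages can be made to spend the same budget at different R\'enyi orders.
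\end{abstract}

\section{Introduction}

Estimating the parameters of a Gaussian is a standard test case for statistics under differential privacy (DP)~\cite{DMNS06}. The noise added for privacy has to scale with the range of the data, which the analyst seldom knows. Practical estimators therefore work in two stages. A \emph{localization} stage turns weak a priori bounds, such as $\|\mu\|_2\le R$ or $I\preceq\Sigma\preceq KI$, into strong ones. An \emph{estimation} stage then clips the data and adds noise.

A prominent example is \textsc{CoinPress}, due to Biswas, Dong, Kamath, and Ullman~\cite{BDKU20}. It shrinks a confidence region for several rounds and estimates in the last one. The division of the privacy budget is one of its hyperparameters, and its authors report good results from giving one quarter to localization and three quarters to estimation.

What is the best division? Under concentrated differential privacy, a packing argument shows that localization needs some minimum budget. It is natural to expect that this amount is lost to the estimation stage, so that the error grows steadily as the prior gets weaker. We show that this is not so. Even when localization needs 99\% of the budget, estimation can still use almost all of it.

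\subsection{Contributions}

Let $H$ be the metric entropy of the a priori set, and let $D$ be $d$ for means and $d^2$ for covariances. To leading order (Lemma~\ref{lem:entropy}),
\[
H= d\log R\quad\text{for means},\qquad H= \tfrac12\lfloor d^2/4\rfloor\log K\quad\text{for covariances}.
\]
Take any estimator that has privacy budget $\rho$, error $\alpha$, and failure probability $\beta$, and that uses $n_0$ samples when $R$ and $K$ are constants. Our main result (Theorem~\ref{thm:main}) converts it into an estimator for the weak prior that uses
\begin{equation}\label{eq:main}
\max\left\{n_0,\ \sqrt{\frac H\rho}\right\}+O_\eta\left(\frac{D+\log(1/\alpha\beta\rho)}{\sqrt\rho}\right)
\end{equation}
samples. The parameters $\rho,\alpha,\beta$ grow by a factor $1+\eta$, for any chosen $\eta>0$. Both terms in the maximum are necessary, including their constants. For small $\alpha$, the additive term is of lower order than the $D/(\alpha\sqrt\rho)$ samples that estimation costs anyway~\cite{KLSU19,KMS22}. We call the method \textsc{DoubleSpend}.

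A weak prior is thus either free or fatal. Above the threshold $\rho n^2=H$, it is as good as a strong prior. A constant factor below the threshold, every private estimator errs by a power of $R$ or $K$. Table~\ref{tab} shows what is lost by dividing the budget. At $\rho n^2=1.1H$, for instance, no division leaves more than about $\rho/11$ for estimation.

\begin{table}[h]
\centering
\begin{tabular}{ll}
\hline
Localization method & Budget available for estimation\\
\hline
\textsc{CoinPress} for means, any rounds and budgets & at most $\rho-4eH/n^2$\\
Any adaptive sequence of Gaussian mechanisms & at most $\rho-2H/n^2$\\
Any algorithm, with the two budgets added & at most $\rho-H/n^2$\\
\textsc{DoubleSpend} & $\rho$, provided that $\rho>H/n^2$\\
\hline
\end{tabular}
\caption{The cost of localization with small failure probability, omitting lower-order terms. The first three rows are proved in Section~\ref{sec:lower}.}
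\label{tab}
\end{table}

Three further features are worth noting. First, the result does not depend on a looseness of concentrated DP. It also holds for Gaussian DP, where the whole algorithm must meet the entire $(\eps,\delta)$ curve of a single Gaussian mechanism.

Second, for means there is a nearly linear-time version (Theorem~\ref{thm:mean}). Once $n\ge\sqrt{d\log R/\rho}+\tilde O_\eta(\sqrt{d/\rho})$, it matches a clip-and-noise step that has the full budget and is centered at the true mean. Its error does not depend on $R$, so the user can take the largest $R$ that this inequality allows.

Third, the underlying composition theorem (Theorem~\ref{thm:share}) is general. The second stage can be any private algorithm with finitely many outputs.

Our results concern leading constants. We have not optimized the dependence on $\eta$, and we make no claim about small samples. Our covariance estimator does not run in polynomial time.

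\medskip\noindent\textbf{Approach.}
Concentrated DP bounds the R\'enyi divergence of every order $\lambda$ by $\rho\lambda$. A Gaussian mechanism meets this bound at all orders, which is why the budgets of \textsc{CoinPress} add. Neither stage needs all orders. Estimation has few possible outputs, and a little uniform randomness makes its cost at high orders negligible. Localization has very many outputs, but its cost comes from pushing down probabilities that are already tiny, and only high orders detect this. We design a localizer that is negligible at low orders and optimal at high ones, and then compose order by order.

\subsection{Problem Formulation}\label{sec:problem}

Let $\cF$ be one of three families of nondegenerate Gaussians on $\mathbb R^d$: the family $\{N(\mu,I)\}$, with $D=d$, or one of $\{N(0,\Sigma)\}$ and $\{N(\mu,\Sigma)\}$, with $D=d^2$. An estimator is \emph{$(\alpha,\beta)$-accurate} on $\Theta\subseteq\cF$ if, given i.i.d.\ samples from any $N(\mu,\Sigma)\in\Theta$, with probability at least $1-\beta$ it returns estimates with
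\[
\|\Sigma^{-1/2}(\hat\mu-\mu)\|_2\le\alpha\quad\text{and}\quad\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I\|_F\le\alpha .
\]
A parameter that is known is returned exactly.

To measure the strength of a prior we use a coarser distance. For an affine function $f:\mathbb R^d\to\mathbb R$, let $\|f\|_P^2=\E_{x\sim P}f(x)^2$, and put
\[
\dist(P,Q)=\sup_{f\ne0}\left|\log\frac{\|f\|_P^2}{\|f\|_Q^2}\right| .
\]
This is a metric. Like the errors above, it is invariant under invertible affine maps. A \emph{weak prior} is any bounded nonempty set $\Theta\subseteq\cF$. Its \emph{entropy} $H(\Theta)$ is the logarithm of the largest size of a subset with pairwise distances greater than $1$. The \emph{strong prior} is
\[
\Theta_0=\{P\in\cF:\dist(P,N(0,I))\le2\}.
\]
Its members satisfy $\|\mu\|_2\le e$ and $e^{-2}I\preceq\Sigma\preceq e^2I$. Our goal is to do as well on $\Theta$ as one can on $\Theta_0$.

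Logarithms are natural. The letter $C$ denotes absolute constants, while $C_\eta$ and $O_\eta(\cdot)$ involve constants that depend only on $\eta\in(0,1]$.

\subsection{Related Work}

Karwa and Vadhan~\cite{KV18} studied weak priors for univariate Gaussians. In higher dimensions, Kamath, Li, Singhal, and Ullman~\cite{KLSU19} and \textsc{CoinPress}~\cite{BDKU20} pay $\tilde O(\sqrt{d\log R/\rho})$ additional samples for means and $\tilde O(\sqrt{d^3\log K/\rho})$ for covariances. See also~\cite{HLY21}. These methods charge separately for the two stages. Under pure DP, the dependence on the prior is known up to constant or logarithmic factors~\cite{BKSW19,AKTVZ23,HKMN23}. Under approximate DP, no prior is needed~\cite{AAK21,KMSSU22,AL22}. Sharp constants have been studied for adding noise to a query of known sensitivity~\cite{DSZ21,WBP26}, where localization does not arise. We know of no published result that identifies the constant in the cost of a prior, or shows that the two stages can share a budget.

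The closest idea is due to Bun, Dwork, Rothblum, and Steinke~\cite{BDRS18}. They showed that selecting a clear winner becomes much cheaper if high R\'enyi orders are left unconstrained. We need to control all orders, and to be optimal at the high ones. Our selection step is an exponential mechanism~\cite{MT07} with a nonlinear exponent. It assumes that few candidates have nontrivial scores, as do the choosing mechanism~\cite{BNS13} and arguments by locally small covers~\cite{BKSW19,AAK21}. Scores based on Hamming distance to a good dataset appear in~\cite{AD20,HKMN23,AUZ23}. Mixing an output with the uniform distribution to obtain pure DP is a known device~\cite{LWMW25}. Composition order by order is due to Mironov~\cite{Mir17}. Our general lower bound is the packing argument of Bun and Steinke~\cite{BS16} with the constant tracked.

\section{Preliminaries}

Two datasets of the same size are \emph{neighbors} if they differ in at most one entry. We write $D_\lambda$ for the R\'enyi divergence of order $\lambda$, which is nondecreasing in $\lambda$. The standard normal distribution function and density are $\Phi$ and $\varphi$.

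\begin{definition}[\cite{BS16,DRS22}]
An algorithm $M$ is \emph{$\rho$-zCDP} if $D_\lambda(M(X)\|M(X'))\le\rho\lambda$ for all neighbors $X,X'$ and all $\lambda>1$. It is \emph{$g$-GDP} if, for all neighbors and all events $E$,
\[
\Phi^{-1}(\Pr[M(X)\in E])\le\Phi^{-1}(\Pr[M(X')\in E])+g.
\]
\end{definition}

We write \emph{$\rho$-private} in statements that are true both when it is read throughout as $\rho$-zCDP and when it is read throughout as $\sqrt{2\rho}$-GDP.

\begin{lemma}[\cite{BS16,Mir17,DRS22}]\label{lem:basic}\leavevmode
\begin{enumerate}
\item $\sqrt{2\rho}$-GDP implies $\rho$-zCDP, and pure $\eps$-DP implies $\frac12\eps^2$-zCDP.
\item The Gaussian mechanism, which adds $N(0,\frac{\Delta^2}{2\rho}I)$ to a function of $\ell_2$-sensitivity $\Delta$, is $\rho$-private.
\item Post-processing preserves $\rho$-privacy, and budgets add under adaptive composition. For each fixed $\lambda$, bounds on $D_\lambda$ also add under adaptive composition.
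\item If $M$ is $\rho$-zCDP and $X,X'$ differ in $k$ entries, then $D_\lambda(M(X)\|M(X'))\le k^2\rho\lambda$.
\end{enumerate}
\end{lemma}

In the setting of the last item, suppose an event has probabilities $p>0$ and $q$ under $X$ and $X'$. Data processing gives $p^\lambda q^{1-\lambda}\le e^{k^2\rho\lambda(\lambda-1)}$. Optimizing over $\lambda$ yields
\begin{equation}\label{eq:event}
\sqrt{\log(1/q)}\le\sqrt{\log(1/p)}+k\sqrt\rho .
\end{equation}

\section{New Algorithms for Estimation on a Shared Budget}\label{sec:alg}

We first give the two general tools and then apply them to Gaussians. This section explains the algorithms and states their guarantees. Full proofs are in Appendix~\ref{app:alg}.

\subsection{Private Selection at High R\'enyi Orders}

The first stage will have the following privacy property.

\begin{definition}
An algorithm $S$ \emph{spends $\rho$ above order $\omega$ with leak $\kappa$} if, for all neighbors $X,X'$ and all $\lambda>1$,
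\[
D_\lambda(S(X)\|S(X'))\le(\kappa+\mathbf 1[\lambda>\omega])\,\rho\lambda .
\]
\end{definition}

A \emph{selection problem} with parameters $(H,\Lambda,m)$, where $\Lambda\ge0$, consists of a set $\cN$ of at most $e^H$ candidates and scores $s_\theta(X)\in\{0,\dots,m\}$ for $\theta\in\cN$. Lower scores are better. Each score changes by at most one between neighbors, and on every dataset at most $e^\Lambda$ candidates have score below $m$. In our applications, $\Lambda$ does not depend on the prior.

\begin{algorithm}[h]
\caption{Selection at High Orders}\label{alg:select}
\textbf{Input:} Dataset $X$, a selection problem, and parameters $\rho,\omega,\kappa,\beta$\\
\textbf{Output:} A candidate in $\cN$, or $\bot$
\begin{algorithmic}[1]
\Procedure{Select}{$X,\rho,\omega,\kappa,\beta$}
\State Let $\eps=\sqrt{\kappa\rho}/6$, \ $k_0=\lceil\eps^{-1}(\Lambda+\log(2/\beta\eps^2))\rceil$, \ and $k_1=k_0+\lceil2\omega\sqrt\rho/\eps\rceil$.
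\State Let $L(k)=\eps k+\eps^2(k-k_0)_+^2+\rho(k-k_1)_+^2$.
\State Give each $\theta\in\cN$ weight $e^{-L(s_\theta(X))}$, and give $\bot$ weight $\beta$.
\State \textbf{return} an outcome drawn with probability proportional to its weight.
\EndProcedure
\end{algorithmic}
\end{algorithm}

Each term of the exponent in \Select\ (Algorithm~\ref{alg:select}) has its own job. The linear term overcomes the at most $e^\Lambda$ competing candidates, which keeps the normalizing constant stable. The second term makes weights so small that orders up to $\omega$ cannot detect what happens to them afterwards. The third term then uses the full budget to overcome the remaining $e^H$ candidates.

\begin{lemma}\label{lem:select}
Let $\rho\le2$, $\kappa\le1$, $\omega\ge2$, and $\beta\le1/3$. Then \Select\ spends $\rho$ above order $\omega$ with leak $\kappa$. Furthermore, if some candidate has score $0$ and $m\ge\sqrt{H/\rho}+k_1$, then with probability at least $1-2\beta$ it returns a candidate of score below $k_0$.
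\end{lemma}

Next we clear the high orders in the second stage. If $M$ takes values in a known finite set, its \emph{$\beta$-smoothing} $\widetilde M$ runs $M$ and, with probability $\beta$, replaces the output by a uniform element of that set. No output of $\widetilde M$ is very unlikely, so \eqref{eq:event} bounds its privacy loss, and its R\'enyi divergences stop growing with $\lambda$. The two stages then fit within one budget.

\begin{theorem}\label{thm:share}
For every $\eta\in(0,1]$ there is $\kappa\in(0,1]$ with the following property. Let $\rho\le2$, $\beta\le1/3$, and $\omega=\frac4\kappa\sqrt{\log(B/\beta)/\rho}$. Suppose $S$ spends $\rho$ above order $\omega$ with leak $\kappa$. For each output $\theta$ of $S$, let $M_\theta$ be $\rho$-private with at most $B$ possible outputs. Then drawing $\theta\sim S(X)$ and releasing $(\theta,\widetilde M_\theta(X))$ is $(1+\eta)\rho$-private.
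\end{theorem}

For this value of $\omega$ and a leak depending only on $\eta$, the overhead in Lemma~\ref{lem:select} is
\begin{equation}\label{eq:overhead}
k_1=O_\eta\left(\frac{\Lambda+\sqrt{\log B}+\log(1/\beta\rho)}{\sqrt\rho}\right).
\end{equation}

In the rest of this section we put
\[
\zeta=\eta/16,\qquad\rho'=(1+\eta/4)\rho .
\]
We take $\kappa$ and $\omega$ from Theorem~\ref{thm:share} with parameters $\eta/2$, $\rho'$, and a failure probability $\beta'$ given in each algorithm. Note that $(1+\eta/2)\rho'\le(1+\eta)\rho$.

\subsection{Private Mean Estimation}

For means, the candidates are the cells of a randomly shifted grid (Algorithm~\ref{alg:mean}). The cells are large enough that one of them is likely to contain the whole sample. Their size does not depend on $R$, so rounds of \textsc{CoinPress} can finish the localization cheaply inside the selected cell.

\begin{algorithm}[h]
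\caption{\textsc{DoubleSpend} for Means}\label{alg:mean}
\textbf{Input:} Samples $X_1,\dots,X_n$, and parameters $R,\rho,\beta,\eta$\\
\textbf{Output:} A $(1+\eta)\rho$-private estimate of the mean
\begin{algorithmic}[1]
\State Let $\beta'=\beta/10$, \ $\gamma=\sqrt d+\sqrt{2\log(n/\beta')}$, \ and $w=2d\gamma/\beta'$.
\State Draw a uniformly shifted grid of side $w$. Let $\cN$ be its cells that meet $[-R,R]^d$.
\State Let $\theta=\Select(X,\rho',\omega,\kappa,\beta')$ with scores $s_\theta(X)=\#\{i:X_i\notin\theta\}$. Stop if $\theta=\bot$.
\State Let $c_0$ be the center of $\theta$, \ $r_0=w\sqrt d$, \ and $t=\lceil\log_4(3r_0/\zeta\gamma)\rceil$.\label{ln:start}
\For{$j=1,\dots,t$}
\State Clip the samples to the ball of radius $r_{j-1}+\gamma$ around $c_{j-1}$.
\State Let $c_j$ be the clipped mean, released by the Gaussian mechanism with budget $\zeta\rho/t$.
\State Let $r_j=r_{j-1}/4+\zeta\gamma/2$.
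\EndFor
\State Clip to radius $(1+\zeta)\gamma$ around $c_t$, and add $Y\sim N(0,\frac{2\gamma^2}{\rho n^2}I)$ to the clipped mean.
\State Round to the nearest point of a fixed grid of spacing $1/(n^2\sqrt d)$ inside $\theta$.\label{ln:end}
\State \textbf{return} this point, after $\beta'$-smoothing.
\end{algorithmic}
\end{algorithm}

The noise $Y$ is what the Gaussian mechanism with the whole budget $\rho$ would add if it could clip to radius $\gamma$ around the true mean.

\begin{theorem}\label{thm:mean}
Let $\rho\le1$, $\beta\le1/3$, $R\ge4$, and $b=\log(dn/\beta)$. Algorithm~\ref{alg:mean} is $(1+\eta)\rho$-private and uses $O_\eta(ndb)$ arithmetic operations and random draws. Furthermore, suppose $X_1,\dots,X_n\sim N(\mu,I)$ with $\|\mu\|_2\le R$, and
\[
n\ge\sqrt{\frac{d\log R}{\rho}}+C_\eta\frac{\sqrt{db}+b}{\sqrt\rho}.
\]
Then with probability at least $1-\beta$, the output is within $1/n^2$ of $\frac1n\sum_iX_i+Y$.
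\end{theorem}

\subsection{Private Covariance Estimation and General Priors}

A single sample does not indicate a covariance, so we score a candidate by the number of samples that must be changed to make the dataset consistent with it. Let $A=C/\zeta^2$ for a sufficiently large $C$. A dataset $Y$ of size $n$ is \emph{typical} for a Gaussian $\theta$ if, for every affine $f\neq0$, fewer than $\zeta^2n/4$ of its entries violate
\begin{equation}\label{eq:window}
\|f\|_\theta/A\le|f(Y_i)|\le A\|f\|_\theta .
\end{equation}
Let $\cN$ be a largest subset of $\Theta$ with pairwise distances greater than $1$. For $\theta\in\cN$, let $s_\theta(X)$ be the Hamming distance from $X$ to the datasets typical for $\theta$, capped at $m=\lfloor(1-\zeta)n\rfloor$. A cap this close to $n$ is what gives the sharp constant. It is allowed because even a small fraction of a typical dataset nearly determines the Gaussian.

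\begin{lemma}\label{lem:list}
Let $r=4\log A$. If datasets typical for $\theta$ and $\theta'$ agree in at least $\zeta^2n/2$ positions, then $\dist(\theta,\theta')\le r$. Moreover, the scores above form a selection problem with $\Lambda=O_\eta(D)$.
\end{lemma}

One difficulty remains. Both stages need nearly all of the samples, but an arbitrary estimator may fail if its coordinates are chosen from the data it is run on. Algorithm~\ref{alg:general} therefore selects again, using a few fresh samples, among the candidates near the first choice. The result is almost independent of the main sample. Below, $\|P-Q\|_\half$ is the largest difference between the probabilities that $P$ and $Q$ give to a halfspace.

\begin{algorithm}[h]
\caption{\textsc{DoubleSpend} for a General Prior}\label{alg:general}
\textbf{Input:} Samples $X$ of size $n\ge n_0$ and $X^+$ of size $n_1$, a prior $\Theta$, an estimator $M$ for $\Theta_0$ on $n_0$ samples, and parameters $\rho,\alpha,\beta,\eta$\\
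\textbf{Output:} A $(1+\eta)\rho$-private estimate of the unknown parameters
\begin{algorithmic}[1]
\State Let $\beta'=\eta\beta/10$ and $\theta_1=\Select(X,\rho',\omega,\kappa/2,\beta')$. Stop if $\theta_1=\bot$.\label{ln:first}
\State Let $\hat P$ be the empirical law of $X^+$, and $u_\theta=\inf\{\|\hat P-Q\|_\half:Q\in\cF,\ \dist(Q,\theta)\le1\}$.
\State Draw $\theta_2$ from $\{\theta\in\cN:\dist(\theta,\theta_1)\le r+3\}$ with weights $\exp(-\sqrt{\kappa\rho}\,n_1u_\theta/2)$.\label{ln:second}
\State Write $\theta_2=N(\mu_2,\Sigma_2)$. Run $M$ on the points $\Sigma_2^{-1/2}(X_i-\mu_2)$ for $i\le n_0$.\label{ln:run}
\State Round each estimated entry to the nearest multiple of $\eta\alpha/10d$ in $[-20,20]$.\label{ln:round}
\State Apply $\beta'$-smoothing, and \textbf{return} the estimate in the original coordinates.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $\rho\le1$, $\alpha\le1/2$, and $\beta\le1/3$. Suppose $M$ is $\rho$-private and is $(\alpha,\beta)$-accurate on $\Theta_0$ with $n_0$ samples. Then for every weak prior $\Theta$, Algorithm~\ref{alg:general} is $(1+\eta)\rho$-private. Furthermore, it is $((1+\eta)\alpha,(1+\eta)\beta)$-accurate on $\Theta$ for sample sizes with
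\[
n+n_1\le\max\left\{n_0,\sqrt{\frac{H(\Theta)}\rho}\right\}+C_\eta\frac{D+\log(1/\alpha\beta\rho)}{\sqrt\rho}.
\]
\end{theorem}

The entropies of the usual priors are as follows.

\begin{lemma}\label{lem:entropy}
Let $R\ge3$, $K\ge e^4$, and $\xi=d^2\log(2d)+d\log\log K$.
\begin{enumerate}
\item For $N(\mu,I)$ with $\|\mu\|_2\le R$, we have $H=d\log R\pm O(d)$.
\item For $N(0,\Sigma)$ with $I\preceq\Sigma\preceq KI$, we have $H=\frac12\lfloor d^2/4\rfloor\log K\pm O(\xi)$.
\item For $N(\mu,\Sigma)$ with both bounds and $R\ge\sqrt K$, we have $H=d\log R+\frac12\lfloor(d-1)^2/4\rfloor\log K\pm O(\xi)$.
\end{enumerate}
\end{lemma}

\section{Lower Bounds and Comparison}\label{sec:lower}

If $\Theta$ contains a ball of radius $2$, as the usual priors do for large $R$ and $K$, then an estimator for $\Theta$ gives one for $\Theta_0$ by a change of coordinates. So the first term in the maximum in~\eqref{eq:main} is necessary when $n_0$ is optimal. The next theorem shows that the second is necessary too, and that Gaussian mechanisms cannot attain it.

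\begin{theorem}\label{thm:lower}
Let $r\ge1$. Suppose a $\rho$-zCDP algorithm, given $n$ samples from any $P\in\Theta$, returns a Gaussian within distance $r$ of $P$ with probability at least $p$. Then
\[
\left(n\sqrt\rho+\sqrt{\log(1/p)}\right)^2\ge H(\Theta)-CDr .
\]
If the algorithm accesses the data only through adaptively chosen Gaussian mechanisms whose budgets sum to at most $\rho$, then also
\[
\rho n^2\ge2p\,(H(\Theta)-CDr)-2\log2 .
\]
\end{theorem}

An estimate with error $\alpha\le1/2$ is within distance $2$ of the truth (Fact~\ref{fact:dist}). Accurate estimation therefore needs $n\ge\sqrt{H/\rho}-O(\sqrt{D/\rho})$. If $\rho n^2$ is a constant factor below $H$ and $H/D$ is large, then $r=\Omega(H/D)$. In that case some second moment is wrong by a power of $R$ or $K$. Applied to the localization stage alone, the theorem gives the second and third rows of Table~\ref{tab}.

For the first row, a round of the \textsc{CoinPress} mean estimator with budget $\rho_s$ replaces a radius $r$ by
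\[
r'=\gamma_2\sqrt{\frac1n+\frac{2(r+\gamma_1)^2}{n^2\rho_s}},
\]
where $\gamma_1,\gamma_2\ge\sqrt d$~\cite[Algorithm 1]{BDKU20}. Since $\log x\le x/e$,
\[
\log\frac r{r'}\le\frac12\log\frac{n^2\rho_s}{2d}\le\frac{n^2\rho_s}{4ed}.
\]
Summing over rounds, shrinking the radius from $R$ to $r$ takes a budget of at least $4ed\log(R/r)/n^2$, however many rounds are used and however the budget is spread over them.

\section{Conclusions}

We showed that the budget for locating a Gaussian and the budget for estimating it can be the same budget. The effect of a weak prior is a threshold at $\rho n^2=H$, with no first-order cost above it. Two questions remain: whether the sharp constant for covariances can be reached in polynomial time, and whether the overhead can be made small enough to help at the sample sizes for which \textsc{CoinPress} was designed.

\appendix
\section{Missing Proofs from Section~\ref{sec:alg}}\label{app:alg}

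\subsection{Proof of Lemma~\ref{lem:select}}

We start with privacy. Fix neighbors $X,X'$. Write $s,s'$ for the two scores of a candidate, $Z,Z'\ge\beta$ for the two total weights, and $p,p'$ for the two output laws. Call a candidate \emph{steep} if $s\ne s'$ and $\min(s,s')\ge k_0$. Call all other outcomes, including $\bot$, \emph{mild}.

The two weights of a mild outcome are within a factor $e^\eps$. A steep candidate has score below $m$ on one of the datasets, so there are at most $2e^\Lambda$ of them. On either dataset, their total weight is at most
\begin{equation}\label{eq:steep}
2e^{\Lambda-\eps k_0}\le\beta\eps^2 .
\end{equation}
Hence $Z'\le(e^\eps+\eps^2)Z\le e^{2\eps}Z$, and symmetrically. It follows that $|\log(p/p')|\le3\eps$ on mild outcomes, and that the steep ones have total probability at most $\eps^2$ under $p'$.

Fix $\lambda\ge2$. We bound the two parts of $\sum p^\lambda p'^{\,1-\lambda}$ separately.

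\emph{Mild outcomes.} Let $h=p/p'$ on mild outcomes and $h=1$ on steep ones. Then $\E_{p'}h\le1+\eps^2$, so $\E_{p'}\log h\le\eps^2$ by Jensen's inequality. Since $|\log h|\le3\eps$, Hoeffding's lemma gives
\[
\sum_{\text{mild}}p^\lambda p'^{\,1-\lambda}\le\E_{p'}h^\lambda\le\exp\left(\lambda\eps^2+\tfrac92\lambda^2\eps^2\right)\le e^{5\lambda^2\eps^2}.
\]

\emph{Steep outcomes.} Let $u=s'-s=\pm1$. For every real $j$,
\begin{equation}\label{eq:square}
-\lambda j^2+(\lambda-1)(j+u)^2=\lambda(\lambda-1)-(j-(\lambda-1)u)^2 .
\end{equation}
The three terms of $L$ contribute to $-\lambda L(s)+(\lambda-1)L(s')$ as follows.
\begin{itemize}
\item The first contributes at most $-\eps k_0+\eps(\lambda-1)$.
\item By~\eqref{eq:square}, the second contributes $\eps^2\lambda(\lambda-1)-\eps^2(s-k_0-(\lambda-1)u)^2$.
\item The third contributes zero unless $\min(s,s')\ge k_1$. In that case it contributes at most $\rho\lambda(\lambda-1)$, by~\eqref{eq:square}.
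\end{itemize}
If $\min(s,s')\ge k_1$ and $\lambda\le\omega$, then
\[
\eps\,(s-k_0-(\lambda-1)u)\ge2\omega\sqrt\rho-\eps\omega\ge\omega\sqrt\rho,
\]
so the negative square in the second contribution cancels the third. Put $\rho_\lambda=\rho\cdot\mathbf 1[\lambda>\omega]$. The normalizing constants contribute a factor $Z^{-1}(Z'/Z)^{\lambda-1}\le e^{2\eps(\lambda-1)}/\beta$. Using~\eqref{eq:steep} and $3\eps\lambda\le\frac12+\frac92\eps^2\lambda^2$, we obtain
\[
\sum_{\text{steep}}p^\lambda p'^{\,1-\lambda}\le\eps^2e^{3\eps\lambda+(\eps^2+\rho_\lambda)\lambda(\lambda-1)}\le2\eps^2e^{6\eps^2\lambda^2+\rho_\lambda\lambda(\lambda-1)} .
\]

Adding the two parts and taking logarithms gives
\[
(\lambda-1)D_\lambda(p\|p')\le(6\lambda^2+2)\eps^2+\rho_\lambda\lambda(\lambda-1).
\]
For $\lambda\ge2$ we have $6\lambda^2+2\le13\lambda(\lambda-1)$, so $D_\lambda\le(13\eps^2+\rho_\lambda)\lambda$. For $\lambda<2\le\omega$ we have $D_\lambda\le D_2\le26\eps^2$. As $26\eps^2\le\kappa\rho$, the privacy claim follows.

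For accuracy, a candidate of score $0$ makes $Z\ge1$. The outcome $\bot$ has weight $\beta$. Candidates with $k_0\le s<m$ have total weight at most $e^{\Lambda-\eps k_0}\le\beta/2$. Finally, $L(m)\ge\eps k_0+H$, so candidates with $s=m$ have total weight at most $e^{-\eps k_0}\le\beta/2$. \qed

\subsection{Proof of Theorem~\ref{thm:share}}

\emph{Concentrated DP.} By post-processing, $\widetilde M_\theta$ is $\rho$-private, and so it is $\rho$-zCDP under either reading. Let $p,q$ be the probabilities of one of its outputs on two neighbors. Since $p\ge\beta/B$, inequality~\eqref{eq:event} gives
\[
\log(p/q)\le\rho+2\sqrt{\rho\log(B/\beta)}\le4\sqrt{\rho\log(B/\beta)}=\kappa\rho\omega .
\]
So its divergence of any order $\lambda>\omega$ is at most $\kappa\rho\lambda$. Composing at each order, the combined algorithm has divergence at most
\[
\kappa\rho\lambda+\rho\lambda\quad\text{if }\lambda\le\omega,\qquad\qquad(1+\kappa)\rho\lambda+\kappa\rho\lambda\quad\text{if }\lambda>\omega .
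\]
It is therefore $(1+2\kappa)\rho$-zCDP. We will take $\kappa\le\eta/6$, so this proves the zCDP statement.

\emph{Gaussian DP.} Let $g=\sqrt{2\rho}$ and $g'=(1+\eta/3)g<3$, and suppose each $M_\theta$ is $g$-GDP. Since $(1+\eta/3)^2\le1+\eta$, it suffices to prove $g'$-GDP. Suppose instead that some event has probability $\Phi(a')$ under $X$ and $\Phi(a)$ under a neighbor $X'$, with $a'>a+g'$. Both $a$ and $a'$ are finite, because the two output laws are mutually absolutely continuous.

The function $\psi(z)=\sqrt{2\log(1/\Phi(z))}$ is strictly decreasing. The zCDP bound and~\eqref{eq:event}, applied to the event and to its complement, give
\begin{equation}\label{eq:tails}
\psi(a)-\psi(a')\le(1+\kappa)g,\qquad\psi(-a')-\psi(-a)\le(1+\kappa)g .
\end{equation}
By the Mills ratio asymptotics, $-\psi'(z)=\varphi(z)/(\Phi(z)\psi(z))\to1$ as $z\to-\infty$. Choose $z_0>0$, depending only on $\eta$, such that $-\psi'\ge(1+\eta/6)/(1+\eta/3)$ on $(-\infty,-z_0]$. If $a+g'\le-z_0$, then $\psi(a)-\psi(a')>(1+\eta/6)g$, which contradicts~\eqref{eq:tails}. If $a\ge z_0$, the second inequality in~\eqref{eq:tails} fails in the same way. Hence $[a,a+g']\subseteq[-z_0-3,z_0+3]$, and
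\begin{equation}\label{eq:bulk}
\Phi(a')-\Phi(a+g)>\tfrac\eta3\,g\,\varphi(z_0+3).
\end{equation}

Now consider the hybrid that draws $\theta$ from $S(X')$ and runs $\widetilde M_\theta$ on $X$. The map $q\mapsto\Phi(\Phi^{-1}(q)+g)$ is concave, so the hybrid gives the event probability at most $\Phi(a+g)$. The Kullback--Leibler divergence between $S(X)$ and $S(X')$ is at most $\kappa\rho$. By Pinsker's inequality,
\[
\Phi(a')\le\Phi(a+g)+\sqrt{\kappa\rho/2}=\Phi(a+g)+\tfrac12\sqrt\kappa\,g .
\]
This contradicts~\eqref{eq:bulk} once $\kappa$ is small enough in terms of $\eta$. \qed

\subsection{Proof of Theorem~\ref{thm:mean}}

The grid is independent of the data, so we may fix it when proving privacy. There are at most $(2R/w+2)^d\le R^d$ candidate cells, and at most $n$ contain a sample. The scores therefore form a selection problem with parameters $(d\log R,\log n,n)$.

Let $M_\theta$ consist of Lines~\ref{ln:start}--\ref{ln:end}, and let $M_\bot$ be constant. The last clipped mean has sensitivity $2(1+\zeta)\gamma/n$. So $M_\theta$ post-processes Gaussian mechanisms with total budget $\zeta\rho+(1+\zeta)^2\rho\le\rho'$. Its number of outputs satisfies $\log B=O(db)$. Privacy follows from Lemma~\ref{lem:select} and Theorem~\ref{thm:share}.

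For the running time, sort the samples by cell. The weights in \Select\ are the constant $e^{-L(n)}$ on a box of cells, plus an excess on at most $n$ cells. We can thus sample from them as a mixture without listing $\cN$. The remaining work is $t+1=O_\eta(b)$ passes over the data.

We turn to accuracy. The hypothesis implies $1/\rho\le n^2$, so~\eqref{eq:overhead} gives $n\ge\sqrt{d\log R/\rho'}+k_1$. The ball of radius $\gamma$ around $\mu$ crosses the grid with probability at most $2d\gamma/w=\beta'$. By Fact~\ref{fact:tails}, it contains all the samples except with probability $\beta'$. When neither failure occurs, the cell of $\mu$ has score $0$ and every other cell has score $n$. That cell is then selected except with probability $2\beta'$.

For $C_\eta$ large enough, the hypothesis also gives
\[
t+2\le n,\qquad\frac1{\sqrt n}\le\frac\zeta4,\qquad\frac\gamma n\sqrt{\frac{2t}{\zeta\rho}}\le\frac\zeta4 .
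\]
Let $\bar X$ be the sample mean. Except with probability $\beta'$, the vector $\sqrt n(\bar X-\mu)$ and the $t+1$ standardized noise vectors all have norm at most $\gamma$. We claim that then $\|c_j-\mu\|_2\le r_j$ for all $j$. This holds for $j=0$. If it holds for $j-1$, then round $j$ clips no sample, and
\[
\|c_j-\mu\|_2\le\frac\gamma{\sqrt n}+\gamma\,\frac{r_{j-1}+\gamma}{n}\sqrt{\frac{2t}{\zeta\rho}}\le\frac{\zeta\gamma}4+\frac\zeta4(r_{j-1}+\gamma)\le r_j .
\]
Since $r_t\le4^{-t}r_0+2\zeta\gamma/3\le\zeta\gamma$, the last step clips no sample either, and it computes $\bar X+Y$. This point is within $\gamma$ of $\mu$, so it lies in the selected cell. Rounding moves it by at most $1/n^2$. Smoothing changes it with probability at most $\beta'$. The total failure probability is at most $6\beta'\le\beta$. \qed

\subsection{Proof of Lemma~\ref{lem:list}}

Fix an affine $f\ne0$. Among $\zeta^2n/2$ common entries, at least one satisfies~\eqref{eq:window} for both $\theta$ and $\theta'$. So $\|f\|_\theta$ and $\|f\|_{\theta'}$ are within a factor $A^2$. This holds for every $f$, and hence $\dist(\theta,\theta')\le4\log A$.

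A capped Hamming distance changes by at most one between neighbors, so it remains to bound $\Lambda$. Fix any dataset $X$. Each $\theta$ with $s_\theta(X)<m$ has a typical dataset that agrees with $X$ on a set $I_\theta$ of more than $\zeta n$ positions. Take any $J=\lceil2/\zeta\rceil$ such candidates, and let $c_i$ count those with $i\in I_\theta$. The average $\bar c$ of the $c_i$ is at least $J\zeta\ge2$. By convexity,
\[
\sum_{\theta\ne\theta'}|I_\theta\cap I_{\theta'}|=\sum_ic_i(c_i-1)\ge n\bar c(\bar c-1)\ge\frac{nJ^2\zeta^2}2 .
\]
So two of the sets share at least $\zeta^2n/2$ positions, and their candidates are within distance $r$. The candidates of score below $m$ are therefore covered by fewer than $J$ balls of radius $r$. By Fact~\ref{fact:packing}, there are at most $Je^{CDr}$ of them. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

\emph{Privacy.} Each $u_\theta$ has sensitivity $1/n_1$. Line~\ref{ln:second} is thus an exponential mechanism that satisfies $\sqrt{\kappa\rho}$-DP, and hence $\frac12\kappa\rho$-zCDP. Together with Lemma~\ref{lem:select}, this shows that Lines~\ref{ln:first}--\ref{ln:second} spend $\rho'$ above order $\omega$ with leak $\kappa$. For fixed $\theta_2$, Lines~\ref{ln:run}--\ref{ln:round} are $\rho'$-private, with $\log B=O(D\log(2d/\eta\alpha))$. Theorem~\ref{thm:share} now gives the privacy claim.

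\emph{Sample sizes.} Let $W=(D+\log(1/\alpha\beta\rho))/\sqrt\rho$. For a sufficiently large $C'_\eta$, take
\[
n_1=\lceil C'_\eta W\rceil,\qquad n=\left\lceil\max\{n_0,\sqrt{H/\rho}\}+C'_\eta W\right\rceil .
\]
By Lemma~\ref{lem:list} and~\eqref{eq:overhead}, $k_1=O_\eta(W)$. Since $(1-\zeta)^2\rho'\ge\rho$, we have $m\ge\sqrt{H/\rho'}+k_1$.

\emph{First selection.} Let the samples come from $P\in\Theta$. By maximality of $\cN$, some $\theta^*\in\cN$ has $\dist(\theta^*,P)\le1$. By Fact~\ref{fact:tails}, for each $f$, a sample from $P$ violates~\eqref{eq:window} for $\theta^*$ with probability $O(1/A)$, which is at most $\zeta^2/8$. The violating set is the union of a slab and two halfspaces. So Fact~\ref{fact:vc} shows that $X$ is typical for $\theta^*$, except with probability $\beta'$.

In that case $s_{\theta^*}(X)=0$. By Lemma~\ref{lem:select}, $s_{\theta_1}(X)<m$ except with probability $2\beta'$. Then $X$ agrees in more than $\zeta n$ positions with a dataset typical for $\theta_1$. Lemma~\ref{lem:list} gives $\dist(\theta_1,\theta^*)\le r$, and so $\dist(\theta_1,P)\le r+1$.

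\emph{Second selection.} Let $\cN_P=\{\theta\in\cN:\dist(\theta,P)\le2\}$. When the first selection succeeds, the candidates in Line~\ref{ln:second} include all of $\cN_P$. They number $e^{O_\eta(D)}$, by Fact~\ref{fact:packing}. Let $c_0$ be the constant in Fact~\ref{fact:dist}. By Fact~\ref{fact:vc}, $\|\hat P-P\|_\half\le c_0/3$ except with probability $\beta'$. Then $u_{\theta^*}\le c_0/3$. If $\theta\notin\cN_P$, every $Q$ within distance $1$ of $\theta$ has $\dist(Q,P)>1$, so $u_\theta\ge2c_0/3$. The probability of drawing a candidate outside $\cN_P$ is thus at most
\[
\exp\left(O_\eta(D)-\sqrt{\kappa\rho}\,n_1c_0/6\right)\le\beta' .
\]

Let $\theta^\circ$ be drawn from $\cN_P$ with the weights of Line~\ref{ln:second}. Given $X$, $X^+$, and $\theta_1$, its law depends only on $X^+$ and $P$. So $\theta^\circ$ is independent of $X$. When the first selection succeeds, this law is that of $\theta_2$ conditioned on $\theta_2\in\cN_P$. We can therefore couple the two so that $\Pr[\theta_2\ne\theta^\circ]\le5\beta'$.

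\emph{Estimation.} Run Line~\ref{ln:run} with $\theta^\circ$ in place of $\theta_2$. Given $\theta^\circ$, the transformed points are i.i.d.\ from a member of $\Theta_0$. So $M$ has error at most $\alpha$, except with probability $\beta$. On this event, every entry of its output is at most $1.5e^2<19$ in absolute value. Rounding changes each estimate by at most $\eta\alpha/10$ in Euclidean or Frobenius norm, which adds at most $e^2\eta\alpha/10<\eta\alpha$ to the error. Smoothing interferes with probability at most $\beta'$. Returning to the original coordinates preserves the error. The total failure probability is at most $\beta+6\beta'\le(1+\eta)\beta$. \qed

\subsection{Proof of Lemma~\ref{lem:entropy}}

By Fact~\ref{fact:dist}, means at Euclidean distance at most $1/2$ give Gaussians at distance below $1$, and means at distance at least $2$ give Gaussians at distance above $1$. The first claim follows from the usual volume bounds for packing a ball.

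For the other two, let $\nu$ be a measure on $\cF$ that is invariant under the affine maps preserving $\cF$. Let $\mathcal B_s$ be a ball of radius $s$, and let $\Theta^+$ be the $\frac12$-neighborhood of $\Theta$. Balls of radius $1$ around the points of $\cN$ cover $\Theta$, and balls of radius $\frac12$ around them are disjoint. Hence
\begin{equation}\label{eq:volume}
\nu(\Theta)/\nu(\mathcal B_1)\le e^H\le\nu(\Theta^+)/\nu(\mathcal B_{1/2}).
\end{equation}

For centered Gaussians, take $d\nu=(\det\Sigma)^{-(d+1)/2}d\Sigma$. Write the eigenvalues of $\Sigma$ as $e^{t_i}$. The Jacobian of the eigendecomposition is proportional to $\prod_{i<j}|e^{t_i}-e^{t_j}|$. So the set where all $t_i$ lie in a given interval of length $T$ has measure proportional to
\[
V(T)=\int_{[0,T]^d}\prod_{i<j}e^{|t_i-t_j|/2}\left(1-e^{-|t_i-t_j|}\right)dt .
\]
The convex function $\frac12\sum_{i<j}|t_i-t_j|$ is maximized at a vertex of the cube. Its maximum is $\max_k k(d-k)T/2=\frac12\lfloor d^2/4\rfloor T$, which bounds the logarithm of the integrand from above.

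For a lower bound when $T\ge1/2$, confine each $t_i$ to its own interval of length $1/(10d)$, within $1/5$ of the corresponding coordinate of a maximizing vertex. These intervals can be chosen at least $1/(10d)$ apart, so each factor in parentheses is $\Omega(1/d)$. Thus
\[
\log V(T)=\tfrac12\lfloor d^2/4\rfloor T\pm O\left(d^2\log(2d)+d\log(2T)\right).
\]
The two ratios in~\eqref{eq:volume} are $V(\log K)/V(2)$ and at most $V(\log K+1)/V(1)$. This proves the second claim.

For general Gaussians, multiply the measure by $(\det\Sigma)^{-1/2}d\mu$. Fact~\ref{fact:dist} and $R\ge\sqrt K$ give the following inclusions, with the balls centered at $N(0,I)$:
\begin{gather*}
\Theta^+\subseteq\{\|\mu\|_2\le3R,\ -\tfrac12\le t_i\le\log K+\tfrac12\},\\
\{\|\mu\|_2\le\tfrac1{10},\ |t_i|\le\tfrac14\}\subseteq\mathcal B_{1/2}\subseteq\mathcal B_1\subseteq\{\|\mu\|_2\le2,\ |t_i|\le1\}.
\end{gather*}
Integration over $\mu$ contributes $R^de^{\pm O(d)}$ to the resulting bounds in~\eqref{eq:volume}. The integrand in $t$ gains the factor $e^{-\sum_it_i/2}$. The same calculation applies, with vertex maximum $\max_kk(d-k-1)T/2=\frac12\lfloor(d-1)^2/4\rfloor T$. \qed

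\section{Missing Proofs from Section~\ref{sec:lower}}

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $\cN\subseteq\Theta$ have $e^H$ points at pairwise distances greater than $1$. Let $E_\theta$ be the set of outputs within distance $r$ of $\theta$. By the triangle inequality and Fact~\ref{fact:packing}, each output lies in at most $e^{CDr}$ of the sets $E_\theta$.

For each $\theta$, some dataset makes $E_\theta$ have probability at least $p$. It differs from the all-zero dataset in at most $n$ entries. So by~\eqref{eq:event}, on the all-zero dataset $E_\theta$ has probability at least $\exp(-(n\sqrt\rho+\sqrt{\log(1/p)})^2)$. Summing over $\theta$ proves the first claim.

For the second, draw $\theta$ uniformly from $\cN$ and $X$ from $\theta$. Condition on the transcript before some step. That step releases $F(X)+N(0,\sigma^2I)$, where $F$ has sensitivity at most $\Delta$ and $\sigma^2=\Delta^2/2\rho_s$. Let $X'$ be a conditionally independent copy of $X$. The step reveals mutual information at most
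\[
\frac{\E\|F(X)-\E F(X)\|_2^2}{2\sigma^2}=\frac{\E\|F(X)-F(X')\|_2^2}{4\sigma^2}\le\frac{n^2\Delta^2}{4\sigma^2}=\frac{\rho_sn^2}2
\]
about $X$. By the chain rule, the output carries at most $\rho n^2/2$ nats about $\theta$. It lies in $E_\theta$ with probability at least $p$, whereas an output independent of $\theta$ does so with probability at most $e^{CDr-H}$. Fano's inequality gives $\rho n^2/2\ge p(H-CDr)-\log2$. \qed

\section{Tail Bounds and Geometric Facts}

The first two facts are standard. The second is the Vapnik--Chervonenkis bound for halfspaces.

\begin{fact}\label{fact:tails}
If $Z\sim N(0,I_d)$, then $\Pr[\|Z\|_2>\sqrt d+\sqrt{2\log(1/\beta)}]\le\beta$. If $Z$ is a real Gaussian, not necessarily centered, with $\E Z^2=1$, then $\Pr[|Z|\notin[1/A,A]]\le C/A$ for all $A\ge1$.
\end{fact}

\begin{fact}\label{fact:vc}
With probability at least $1-\beta$, the empirical law $\hat P$ of $n$ samples from $P$ satisfies $\|\hat P-P\|_\half\le C\sqrt{(d+\log(1/\beta))/n}$.
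\end{fact}

\begin{fact}\label{fact:dist}
Let $P=N(\mu,\Sigma)$ and $Q=N(\mu',\Sigma')$. Put $x=\|\Sigma^{-1/2}(\mu'-\mu)\|_2$, and let $y$ be the spectral norm of $\log(\Sigma^{-1/2}\Sigma'\Sigma^{-1/2})$. Then
\[
\max\{\log(1+x^2)-y,\ \log x^2,\ y\}\le\dist(P,Q)\le2\log(1+x)+y .
\]
Moreover, there is an absolute $c_0>0$ such that $\|P-Q\|_\half\le c_0$ implies $\dist(P,Q)\le1$.
\end{fact}
\begin{proof}
By invariance, assume $P=N(0,I)$. Shifting the mean by $x$ changes each $\|f\|_P$ by a factor of at most $1+x$. Changing the covariance then changes each squared norm by a factor of at most $e^y$. This gives the upper bound. The unit linear function in the direction of $\mu'$ has squared norms $1$ and at least $x^2+e^{-y}$, which gives the first two lower bounds. The third holds because the variance of $f$ is the minimum of its squared norm over its constant term.

For the last claim, let a nonconstant $f$ have laws $N(a,\sigma^2)$ and $N(a',\sigma'^2)$. Comparing distribution functions at $a\pm\sigma$ gives $(a\pm\sigma-a')/\sigma'=\pm1+O(c_0)$. For small $c_0$, both $|a-a'|$ and $|\sigma-\sigma'|$ are then at most $\sigma/10$. So $a^2+\sigma^2$ and $a'^2+\sigma'^2$ are within a factor $e$.
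\end{proof}

\begin{fact}\label{fact:packing}
For $r\ge1$, a ball of radius $r$ in $\cF$ contains at most $e^{CDr}$ points at pairwise distances greater than $1$.
\end{fact}
\begin{proof}
By invariance, center the ball at $N(0,I)$. For the family $\{N(\mu,I)\}$, the means have norm at most $e^{r/2}$ and are more than $1/2$ apart, by Fact~\ref{fact:dist}. Comparing volumes in $\mathbb R^d$ gives the bound.

For the other families, represent $P$ by the second-moment matrix $\Gamma$ of the vector $(x,1)$ for $x\sim P$. In the ball, $e^{-r}I\preceq\Gamma\preceq e^rI$. If two such matrices are within $e^{-r}$ in spectral norm, each is at most twice the other, so their Gaussians are within distance $\log2$. Comparing volumes of spectral-norm balls bounds the number of points by $(1+2e^{2r})^{(d+1)^2}$.
\end{proof}

\end{document}
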